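# Semi-Supervised Max-Sum Clustering with O(1/ε²) Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voevodski showed that max-sum clustering on $n$ points can be approximated within $\epsilon n^2$, with probability $1-\delta$, from $O(\epsilon^{-3}\log\frac{k}{\epsilon\delta})$ cluster-assignment queries. Here $k$ is the number of clusters, and $k$ times as many queries are used if the oracle only says whether two points share a cluster. We prove that $O(\epsilon^{-2}\log\frac1\delta)$ queries of this weaker, one-bit kind suffice for any number of clusters. With cluster-assignment queries we need only $O(\rho\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta)$, where $\rho\le1$ is the density of the instance. Both algorithms run in polynomial time and neither is given $k$. We also reduce the loss from independent oracle noise from linear to quadratic in the noise rate. Finally, we obtain an unsupervised scheme with running time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$ for an unrestricted number of clusters.

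## KEYWORDS

max-sum clustering, same-cluster queries, modularity, correlation clustering, online learning

## 1 INTRODUCTION

The max-sum objective rewards a clustering for each pair that it keeps together. The reward is the similarity of the pair minus the similarity predicted by a null hypothesis. Modularity and correlation clustering are special cases, so exact optimization is NP-hard. Voevodski [16] proposed to make the problem tractable by asking an expert a few questions about a good clustering.

The expert's effort depends on the kind of question as well as on the number of questions. To name the cluster of a point, the expert must know the whole list of clusters. It is much easier to say whether two points belong together. The usual way to use such answers is to identify the cluster of a sampled point by comparing it with every cluster, which costs a factor of $k$.

We show that this factor can be removed entirely. After a short initial phase, our algorithm compares each sampled point with just one cluster. It may never learn where most of the sampled points belong.

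### 1.1 Our Results

The table gives the order of the number of queries that suffice to reach value $OPT-\epsilon n^2$ with probability $1-\delta$ in polynomial time. The parameter $\rho\le 1$ bounds the average absolute reward of a pair.

| | Cluster-assignment queries | Same-cluster queries |
|---|---|---|
| Voevodski [16] | $\epsilon^{-3}\log\frac{k}{\epsilon\delta}$ | $k\epsilon^{-3}\log\frac{k}{\epsilon\delta}$ |
| Implicit in [13, 17] | $\epsilon^{-2}\log\frac1\delta$ | $k\epsilon^{-2}\log\frac1\delta$ |
| This paper | $\rho\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta$ | $\epsilon^{-2}\log\frac1\delta$ |

The same-cluster bound (Theorem 3.1) is our main result. Even if clusters with fewer than $\epsilon n$ points are ignored, identifying the clusters of $\epsilon^{-2}$ sampled points can take on the order of $\epsilon^{-3}$ comparisons.

The cluster-assignment bound (Theorem 3.6) gives failure probability $e^{-1/\epsilon}$ with $O(\epsilon^{-2})$ queries, and it improves on sparse instances. If the oracle errs independently at rate $\alpha$, the term $4\alpha n^2$ in [16, Theorem 3.7] becomes $2\alpha^2n^2$, up to a term of lower order in $n$ (Theorem 3.9).

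Trying all possible same-cluster answers gives an unsupervised algorithm with running time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$ (Corollary 3.2). The best earlier bound we know is $O(k^4n/\epsilon^2)+k^{O(1/\epsilon^2)}$ [17], where one takes $k=\Theta(1/\epsilon)$ if the number of clusters is unrestricted. Our first term matches the $\Omega(n/\epsilon^2)$ lower bound on similarity evaluations of Garg et al. [10], which holds for $\omega(\sqrt{\log n/n})\le\epsilon<0.001$.

### 1.2 Related Work

The algorithm of [16] builds on the sampling schemes of Goldreich et al. [12] and Giotis and Guruswami [11]. Mathieu and Schudy [13] and Yaroslavtsev [17] solve dense problems by enumerating the labels of $O(\epsilon^{-2})$ random points and extending greedily. Querying those labels instead, and repeating to boost the success probability, gives the middle row of the table. We therefore regard that row as known.

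Same-cluster queries were studied for $k$-means by Ashtiani et al. [2]. For minimizing disagreements in correlation clustering, Ailon et al. [1] obtain a multiplicative guarantee with $\mathrm{poly}(k,1/\epsilon)\log n$ queries. Saha and Subramanian [15] use a number of queries proportional to the optimal cost. Bampis et al. [4] approximate dense problems from logarithmically many predicted bits. Sample sizes that scale with density are known for Max-Cut; see Fotakis et al. [9] and Bender and Krauthgamer [5].

Our tools come from online learning. Lemma 3.3 adapts the polynomial (Tsallis) potential of Audibert and Bubeck [3]. Combining two regularizers to exploit sparse feedback is an idea used by Bubeck et al. [7] and, for multiclass classification, by Erez et al. [8]. Lemma 3.7 combines Zinkevich's analysis of gradient descent [18] with the counters of Misra and Gries [14]. Our main new ingredient is the estimator of Lemma 3.4, which chooses for each pair of points the endpoint whose membership is queried.

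## 2 PRELIMINARIES

Let $X$ be a set of $n$ points. A similarity $f$ and a null hypothesis $g$ assign values in $[0,1]$ to unordered pairs. Put $w=f-g$ and $w(x,x)=0$. The objective value of a clustering $C$ is
$$\Phi(C)=\sum_j\ \sum_{\{x,y\}\subseteq C_j}w(x,y).$$
As in [16], the number of clusters is unrestricted, and $OPT$ is the maximum of $\Phi$.

The oracle holds a fixed clustering $C^u$. A *cluster-assignment query* returns the label $j$ with $x\in C^u_j$. A *same-cluster query* returns 1 if two given points share a cluster of $C^u$, and 0 otherwise. We compete with $\Phi(C^u)$ for an arbitrary $C^u$. This covers both the optimal oracle of [16], for which $\Phi(C^u)=OPT$, and the user queries of that paper.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and $\gamma=\epsilon/101$. Queries, evaluations of $w$, random draws and arithmetic operations (including cube roots) take unit time.

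### 2.1 Notation and Definitions

Let $\Delta$ be the set of non-negative vectors, indexed by labels, whose entries sum to at most 1. A *draw* from $a\in\Delta$ is the label $j$ with probability $a_j$, and the blank $\bot$ with the remaining probability. We write $e_j$ for the unit vectors and set $e_\bot=0$.

**Definition 2.1.** *A fractional clustering is a map $Z:X\to\Delta$. To round $Z$, draw a label from $Z(x)$ independently for each $x$, and make every blank point a singleton.*

We write $\mathbf E_x$ for the uniform average over $X$. For vector-valued maps on $X$, define
$$\langle A,B\rangle=\mathbf E_x\,A(x)\cdot B(x),\qquad (WA)(x)=\mathbf E_y\,w(x,y)A(y),\qquad \phi(Z)=\langle Z,WZ\rangle .$$
The operator $W$ is self-adjoint, and $\|WA\|\le\|A\|$ in the norm of this inner product. A clustering, viewed as a map to the vectors $e_j$, has $\phi=2\Phi/n^2$. Since $w(x,x)=0$, rounding preserves $\phi$ in expectation.

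We write $\mathbf E_t$ for expectation conditioned on everything before round $t$ of an algorithm.

**Proposition 2.2.**

*(a) The mean of $N$ independent copies of $Y\in[-1,1]$, where $\mathbf EY^2\le v$, differs from $\mathbf EY$ by more than $\gamma$ with probability at most $2\exp(-N\gamma^2/(2v+2\gamma))$.*

*(b) Suppose that a function of $N$ independent variables changes by at most $c$ when one variable changes. It exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Nc^2))$, and likewise for falling below its mean.*

*(c) If $Y_t\in[-2,2]$ is determined by the end of round $t$, then with probability at least $1-\delta$,*
$$\sum_{t\le T}\mathbf E_tY_t\le\sum_{t\le T}Y_t+\frac1{16}\sum_{t\le T}\mathbf E_tY_t^2+16\ln\frac1\delta .$$

*Proof.* Parts (a) and (b) are the inequalities of Bernstein and McDiarmid [6]. For (c), the bound $e^z\le1+z+z^2$ on $[-1,1]$ shows that $\exp\sum_t\big((\mathbf E_tY_t-Y_t)/16-\mathbf E_tY_t^2/256\big)$ has expectation at most 1. Apply Markov's inequality. □

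Part (a) and a union bound give the following selection rule.

**Proposition 2.3.** *Fix $Q$ fractional clusterings and $\rho\ge\mathbf E_{x,y}|w(x,y)|$. Sample $\lceil2(\rho+\gamma)\gamma^{-2}\ln(2Q/\delta)\rceil$ independent uniform pairs $(x,y)\in X^2$, and select the candidate with the largest sample mean of $w(x,y)\,Z(x)\cdot Z(y)$. With probability at least $1-\delta$, its value $\phi$ is within $2\gamma$ of the best candidate's.*

## 3 ALGORITHM

We explain the idea first. We then analyze the same-cluster algorithm, followed by the cluster-assignment algorithm and its behavior under noise.

### 3.1 General Idea

Let $Z^*$ represent the oracle's clustering. The function $\phi$ need not be concave, but the symmetry of $W$ gives
$$\phi(Z^*)-\phi(Z)=\langle Z^*-Z,\ W(Z^*+Z)\rangle. \tag{1}$$
Suppose that each point $x$ is an online learner that chooses $Z(x)$ and receives the gain vector $W(Z^*+Z)(x)$. By (1), the average regret of the learners against $Z^*$ is exactly the loss in the objective. One cluster-assignment query gives an unbiased estimate of all their gains at once.

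A same-cluster query tests a point $y$ against one cluster $j$. If we choose $j$ with probability about $Z_j(y)$, we must divide the answer by $Z_j(y)$. A learner $x$ can tolerate the resulting variance when $Z_j(x)\le Z_j(y)$, but not in general.

We therefore replace (1) by an asymmetric identity. For each pair and each cluster, name the endpoints so that $Z_j(x)\le Z_j(y)$, and write
$$Z^*_j(x)Z^*_j(y)-Z_j(x)Z_j(y)=\big(Z^*_j(x)-Z_j(x)\big)Z^*_j(y)+\big(Z^*_j(y)-Z_j(y)\big)Z_j(x). \tag{2}$$
The gain of $x$ involves the unknown $Z_j^*(y)$, which is the favorable case. The gain of $y$ involves only $Z_j(x)$, which we already know.

### 3.2 Description and Performance Analysis

Set $m=\lceil1/\gamma\rceil$, $T=m^2$ and $\eta=1/(2m)$. The algorithm first finds a set $J$ of clusters and weights $\pi_j\ge1/m$ that sum to 1. For $j\in J$, define the positive, increasing, continuously differentiable function
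$$\psi_j(s)=\begin{cases}\pi_j/s^2,& s\le-\pi_j^{1/3},\\ 2s+3\pi_j^{1/3},& s>-\pi_j^{1/3}.\end{cases}$$
For $\theta\in\mathbb R^J$, let $\lambda(\theta)$ be the least non-negative multiple $\lambda$ of $\eta^2$ with $\sum_j\psi_j(\theta_j-\lambda)\le1$. Define $\sigma(\theta)\in\Delta$ by $\sigma_j(\theta)=\psi_j(\theta_j-\lambda(\theta))$.

In round $t$, let $\prec_j$ order the points by increasing $Z_{t,j}$, with ties broken by a fixed order on $X$.

**Algorithm 1** Same-Cluster-Learn$(X,w,\gamma)$

1. Sample $m$ points uniformly with replacement. Query each against the representatives of the groups formed so far. It joins the first group with answer 1, or else becomes the representative of a new group.
2. Let $J$ index the groups. Let $v_j$ be the representative of group $j$, and let $\pi_j$ be the fraction of the sample in it. Set $\theta_1(x)=0$ for all $x$.
3. For $t=1,\dots,T$:
   - Let $Z_t(x)=\sigma(\theta_t(x))$ for all $x$.
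   - Sample $y\in X$ uniformly, and draw $j$ from $r(y)=(Z_t(y)+\pi)/2$.
   - If $j=\bot$, set $G_t=0$. Otherwise let $b$ be the answer to the query $(y,v_j)$, and set
   $$G_t(x)=\frac{w(x,y)}{r_j(y)}\,e_j\cdot\begin{cases}b,&x\prec_jy,\\ Z_{t,j}(y),&\text{otherwise.}\end{cases}$$
   - Set $\theta_{t+1}=\theta_t+\eta G_t$.
4. Output $Z_1,\dots,Z_T$.

The complete algorithm repeats this procedure, selects a good $Z_t$, and converts it to a clustering.

**Theorem 3.1.** *There is an algorithm that makes $O(\epsilon^{-2}\log\frac1\delta)$ same-cluster queries and, with probability at least $1-\delta$, returns a clustering of value at least $\Phi(C^u)-\epsilon n^2$. It runs in time $O(n(\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta))+\mathrm{poly}(\frac1\epsilon,\log\frac1\delta)$. It is not given the number of clusters, and all constants are absolute.*

**Corollary 3.2.** *Without an oracle, a clustering of value at least $OPT-\epsilon n^2$ can be found with probability at least $2/3$ in time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$.*

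The proofs use three lemmas. The first bounds the regret of a single point. Let $\kappa_j(a)=\min\{1,\ a^{3/2}\pi_j^{-1/2}\}$.

**Lemma 3.3.** *Let $G_1,\dots,G_T\in\mathbb R^J$ each have at most one nonzero entry. Put $\theta_t=\eta\sum_{i<t}G_i$ and $a_t=\sigma(\theta_t)$, and suppose that $|G_{t,j}|\le2/(a_{t,j}+\pi_j)$ for all $t,j$. Then for every $z\in\Delta$,*
$$\sum_t(z-a_t)\cdot G_t\le\frac9{4\eta}+\eta T+8\eta\sum_{t,j}\kappa_j(a_{t,j})\,G_{t,j}^2 .$$

*Proof.* Let $\Psi_j(s)=\int_{-\infty}^s\psi_j$, and define
$$F(\theta,\lambda)=\lambda+\sum_j\Psi_j(\theta_j-\lambda),\qquad F(\theta)=\min_{\lambda\ge0}F(\theta,\lambda).$$
The derivative in $\lambda$ is $1-\sum_j\psi_j(\theta_j-\lambda)$, which is increasing and at most 1. Hence $\lambda(\theta)$ lies at most $\eta^2$ above the minimizer, and $F(\theta,\lambda(\theta))\le F(\theta)+\eta^2$.

Since $\Psi_j(-1)=\pi_j$, we have $F(0)\le F(0,1)=2$. For $s\ge0$ we have $\psi_j(s)\ge2s$, so $\Psi_j(s)\ge s^2$. Thus $\Psi_j(s)\ge\max\{0,s-1/4\}$ for all $s$, and
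$$z\cdot\theta\le\max\{0,\max_j\theta_j\}\le F(\theta)+1/4. \tag{3}$$

Consider a round in which $G_t$ is supported on $j$. Put $s=\theta_{t,j}-\lambda(\theta_t)$ and $a=\psi_j(s)=a_{t,j}$. Let $h(s)=\max\{-s,\pi_j^{1/3}\}$. Both branches of $\psi_j$ satisfy
$$\psi_j'(s)=\frac{2\pi_j}{h(s)^3}=2\kappa_j(a),\qquad h(s)\ge\sqrt{\pi_j/a}.$$
Because $\eta\le\pi_j/2$, the step has length
$$\eta|G_{t,j}|\le\frac{\pi_j}{a+\pi_j}\le\frac12\sqrt{\pi_j/a}\le\frac{h(s)}2 .$$
The function $h$ is 1-Lipschitz, so it is at least $h(s)/2$ along the step. There we have $\psi_j'\le16\kappa_j(a)$. Taylor's theorem gives
$$F(\theta_{t+1})\le F(\theta_{t+1},\lambda(\theta_t))\le F(\theta_t)+\eta^2+\eta\,a_t\cdot G_t+8\eta^2\kappa_j(a)G_{t,j}^2 .$$
Sum over $t$, apply (3) to $\theta_{T+1}$, and divide by $\eta$. □

We next study the gains. Identify $J$ with the labels of the clusters of $C^u$ that the initial sample hits. Let $Z^*(x)=e_j$ if $x\in C^u_j$ with $j\in J$, and let $Z^*(x)=0$ otherwise. Then $b=Z_j^*(y)$ in Algorithm 1. Define
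$$p_j=|C_j^u|/n,\qquad \chi=\sum_{j\in J}p_j^2/\pi_j,\qquad R_t=\langle Z^*-Z_t,G_t\rangle .$$

**Lemma 3.4.** *In every round, for all $x\in X$ and $j\in J$:*

*(a) $|G_{t,j}(x)|\le2/(Z_{t,j}(x)+\pi_j)$;*

*(b) $\mathbf E_tR_t=(\phi(Z^*)-\phi(Z_t))/2$;*

*(c) $\mathbf E_t\sum_j\kappa_j(Z_{t,j}(x))\,G_{t,j}(x)^2\le2\sqrt\chi+2$;*

*(d) $\mathbf E_tR_t^2\le32+4\chi$.*

*Proof.* We omit the subscript $t$ on $Z$, $G$ and $R$.

(a) Only the drawn label $j$ needs to be considered. If $x\prec_jy$, then
$$|G_j(x)|\le\frac2{Z_j(y)+\pi_j}\le\frac2{Z_j(x)+\pi_j}.$$
Otherwise $Z_j(y)\le Z_j(x)\le1$, and
$$|G_j(x)|\le\frac{2Z_j(y)}{Z_j(y)+\pi_j}\le\frac{2Z_j(x)}{Z_j(x)+\pi_j}.$$
This gives (a). It also shows that $|G_j(x)|\le2$ in the second case.

(b) Label $j$ is drawn with probability $r_j(y)$, so
$$\mathbf E_tG_j(x)=\mathbf E_y\,w(x,y)\big(\mathbf 1[x\prec_jy]\,Z^*_j(y)+\mathbf 1[y\prec_jx]\,Z_j(y)\big).$$
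Multiply by $Z_j^*(x)-Z_j(x)$, average over $x$, and exchange the names $x$ and $y$ in the second term. By (2),
$$\mathbf E_tR=\sum_j\mathbf E_{x,y}\,w(x,y)\,\mathbf 1[x\prec_jy]\,\big(Z^*_j(x)Z^*_j(y)-Z_j(x)Z_j(y)\big).$$
For each $j$, the indicator keeps exactly one ordering of each pair of distinct points. The right side is therefore $(\phi(Z^*)-\phi(Z))/2$.

(c) We always have $r_j(y)\ge Z_j(y)/2$, and $Z_j(y)\ge Z_j(x)>0$ when $x\prec_jy$. Hence
$$\mathbf E_tG_j(x)^2\le\mathbf E_y\,\frac{\mathbf 1[x\prec_jy]\,Z_j^*(y)+Z_j(y)^2}{r_j(y)}\le\frac{2p_j}{Z_j(x)}+2\,\mathbf E_yZ_j(y).$$
Use $\kappa_j(a)\le a^{3/2}\pi_j^{-1/2}$ on the first term and $\kappa_j\le1$ on the second. The sum in (c) is then at most
$$2\sum_j\sqrt{Z_j(x)}\,\frac{p_j}{\sqrt{\pi_j}}+2\le2\sqrt\chi+2,$$
by the Cauchy–Schwarz inequality.

(d) Suppose that $j\ne\bot$ is drawn. The proof of (a) gives $Z_j(x)|G_j(x)|\le2$ and $|G_j(x)|\le2+b/r_j(y)$. Thus
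$$|R|\le\mathbf E_x\big(Z^*_j(x)+Z_j(x)\big)|G_j(x)|\le4+p_jb/r_j(y).$$
Using $r_j(y)\ge\pi_j/2$, we obtain
$$\mathbf E_tR^2\le32+2\sum_jp_j^2\,\mathbf E_y\frac{Z^*_j(y)}{r_j(y)}\le32+4\sum_j\frac{p_j^3}{\pi_j}\le32+4\chi .\qquad\square$$

**Lemma 3.5.** *Algorithm 1 makes at most $2m^2$ queries. With probability at least $1/2$, some $t$ has $\phi(Z_t)\ge\phi(C^u)-126\gamma$.*

*Proof.* Step 1 makes at most $\binom m2$ queries, and step 3 makes at most $m^2$.

Let $\mu=\sum_{j\notin J}p_j^2$, so that $\phi(C^u)-\phi(Z^*)\le\mu$. Since $p(1-p)^m\le1/m$ on $[0,1]$,
$$\mathbf E\mu=\sum_jp_j^2(1-p_j)^m\le1/m .$$
The number $m_j$ of initial samples in cluster $j$ is binomial, so $\mathbf E[1/(m_j+1)]\le1/((m+1)p_j)$. For $j\in J$ we have $1/\pi_j=m/m_j\le2m/(m_j+1)$. Therefore $\mathbf E\chi\le2\sum_jp_j=2$.

By Lemma 3.4(a), we may apply Lemma 3.3 to each point $x$ with $z=Z^*(x)$. Averaging over $x$ gives $\sum_tR_t\le U$, where $U\ge0$ is the average of the right-hand sides. By Lemma 3.4(c) and $\mathbf E\sqrt\chi\le\sqrt2$,
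$$\mathbf EU\le\frac{9m}2+\frac m2+4m(2\sqrt2+2)\le24.5\,m .$$
Let $S=\sum_t(\mathbf E_tR_t-R_t)$. Its terms are martingale differences, so Lemma 3.4(d) gives $\mathbf ES^2\le40T$. Hence $\mathbf E|S|\le6.5\,m$. By Lemma 3.4(b),
$$\phi(C^u)-\frac1T\sum_t\phi(Z_t)\le\mu+\frac2T\sum_t\mathbf E_tR_t\le\mu+\frac2T\,(U+|S|).$$
The last expression is non-negative and has expectation at most $63/m\le63\gamma$. Markov's inequality completes the proof. □

For the final conversion we use Algorithm 2, whose analysis in Section 3.3 does not depend on this section.

*Proof of Theorem 3.1.* If $n<1/\gamma$, query all pairs and return $C^u$. Otherwise perform the following three steps, each with failure probability at most $\delta/3$.

1. Run Algorithm 1 independently $\lceil\log_2(3/\delta)\rceil$ times. By Lemma 3.5, some output has value at least $\phi(C^u)-126\gamma$.
2. Select a fractional clustering $Z$ among all outputs by Proposition 2.3 with $\rho=1$. This loses at most $2\gamma$.
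3. Run Algorithm 2 with $\rho=1$, answering each of its queries $y$ by a fresh draw from $Z(y)$. By Lemma 3.8 with $P=Z^*=Z$, this loses at most $73\gamma$.

The total loss in $\Phi$ is at most $201\gamma n^2/2\le\epsilon n^2$. Only the first step consults the oracle.

For the running time, we store a run of Algorithm 1 implicitly, as $\pi$ together with the tuples $(y,j,b,Z_{t,j}(y))$. The first $t-1$ tuples determine $Z_t(x)$ for any $x$, by replaying the updates of $x$ alone.

Lemma 3.4(a) gives $\eta|G_{t,j}(x)|\le1$, so $\lambda(\theta_t(x))\le T+1$. Binary search therefore evaluates $\sigma$ in time $O(m\log m)$, and a replay takes time $O(m^3\log m)$. Each round, each sampled pair for each candidate, and each simulated answer needs at most two replays. The total is $\mathrm{poly}(\frac1\epsilon,\log\frac1\delta)$. The remaining time is that of Algorithm 2, which is bounded in Lemma 3.8. □

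*Proof of Corollary 3.2.* If $n<1/\gamma$, try all clusterings. Otherwise fix the randomness of four independent runs of Algorithm 1, and execute each run implicitly on all $2^{2m^2}$ answer strings. The algorithm and its time bound remain valid for inconsistent answers.

For each run, one string agrees with a fixed optimal clustering. So with probability at least $15/16$, one of the $2^{O(m^2)}$ candidates has $\phi\ge2\,OPT/n^2-126\gamma$. Apply steps 2 and 3 above, each with failure probability $1/8$. Selection takes time $2^{O(m^2)}$, and conversion takes time $O(n/\epsilon^2)+\mathrm{poly}(1/\epsilon)$. □

### 3.3 Cluster Assignment Oracle

With cluster-assignment queries we can use (1) directly. We also add $W^2(Z^*-Z)$ to the gain. This contributes $\|W(Z^*-Z)\|^2$ to the regret, which absorbs both the variance of the estimates and the bias caused by noise.

The algorithm takes a bound $\rho\in(0,1]$ on $\mathbf E_{x,y}|w(x,y)|$. The choice $\rho=1$ is always valid.

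**Algorithm 2** Assignment-Max-Sum$(X,w,\rho,\gamma,\delta)$

1. Set $M=\lceil\rho/\gamma\rceil$ and $T=\lceil(M+\ln(3/\delta))/\gamma\rceil$. Give each point a vector of counters $c(x)=0$.
2. For $t=1,\dots,T$:
   - Let $Z_t=c/M$. Let $H_t$ be a rounding of $Z_t$, using separate randomness.
   - Sample $y,u\in X$ and $\xi\in\{-1,1\}$ independently and uniformly.
   - If $\xi=1$, query the label $j$ of $y$. Otherwise draw $j$ from $Z_t(y)$.
   - For each $x$, let $s=(w(x,y)+\xi\,w(x,u)w(u,y))/2$. Independently for each $x$, set $V_t(x)=\mathrm{sign}(s)\,e_j$ with probability $|s|$, and $V_t(x)=0$ otherwise.
   - Add $V_t(x)$ to $c(x)$, and reset a negative entry to 0. If the entries now sum to $M+1$, subtract 1 from every positive entry.
3. Output the $H_t$ selected by Proposition 2.3 with failure probability $\delta/3$.

**Theorem 3.6.** *A clustering of value at least $\Phi(C^u)-\epsilon n^2$ can be found with probability at least $1-\delta$ from $T=O(\rho\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta)$ non-adaptive cluster-assignment queries, in time $O(nT+T^2\log\frac T\delta)$.*

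For example, consider modularity on a graph of average degree $\bar d$, with the degree-based null hypothesis taking values in $[0,1]$. We may take $\rho=\min\{1,2\bar d/n\}$, and additive error $\zeta$ in modularity corresponds to $\epsilon=\zeta\bar d/(2n)$. For constant $\zeta$ and $\delta$ we need $O(n/\bar d)$ queries, whereas the bound of [16] is at least cubic in $n/\bar d$.

**Lemma 3.7.** *Fix $x\in X$ and $z\in\Delta$, and let $K$ be the number of rounds with $V_t(x)\neq0$. Then $\sum_t(z-Z_t(x))\cdot V_t(x)\le M/2+K/M$.*

*Proof.* The potential $\|c(x)-Mz\|_2^2$ starts at no more than $M^2$. Adding a nonzero $V_t(x)$ changes it by $1-2M(z-Z_t(x))\cdot V_t(x)$. Resetting a negative entry cannot increase it. Subtracting 1 on the support $I$ changes it by
$$|I|-2\sum_{j\in I}(c_j(x)-Mz_j)\le|I|,$$
because the counters sum to $M+1$ at that moment. The sizes $|I|$ add up to at most $K$, since each subtraction cancels an earlier increment. The final potential is non-negative, so $2M\sum_t(z-Z_t(x))\cdot V_t(x)\le M^2+2K$. □

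The next lemma allows randomized and biased answers, so that it also serves Theorems 3.1 and 3.9.

**Lemma 3.8.** *Let $n\ge1/\gamma$. Let $P$ and $Z^*$ be fractional clusterings with $P-Z^*=A+B$, and put $\beta=2\|A\|^2+3\|WB\|$. Suppose that each query $y$ is answered by a fresh draw from $P(y)$. With probability at least $1-\delta$, Algorithm 2 returns a clustering with $\phi\ge\phi(Z^*)-73\gamma-\beta$. It runs in time $O(nT+T^2\log\frac T\delta)$.*

*Proof.* Define
$$D_t=Z^*-Z_t,\qquad d_t=\|WD_t\|,\qquad L_t=\phi(Z^*)-\phi(Z_t),\qquad R_t=\langle D_t,V_t\rangle .$$
By construction, $4\,\mathbf E_tV_t=W(P+Z_t)+W^2(P-Z_t)$. Using (1) and $\|D_t\|\le\sqrt2$, we get
$$\begin{aligned}4\,\mathbf E_tR_t&=L_t+d_t^2+\langle WD_t,\,A+WA\rangle+\langle D_t,\,WB+W^2B\rangle\\&\ge L_t+d_t^2-2d_t\|A\|-3\|WB\|\\&\ge L_t+d_t^2/2-\beta .\end{aligned}$$

Condition further on $y,u,\xi$ and $j$. If $j=\bot$, then $R_t=0$. Otherwise $R_t$ is an average of $n$ independent variables in $[-1,1]$. Its variance is at most $1/n\le\gamma$, and its mean is
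$$\tfrac12\big((WD_t)_j(y)+\xi\,w(u,y)\,(WD_t)_j(u)\big).$$
The square of this mean is at most $\frac12(\|(WD_t)(y)\|_2^2+\|(WD_t)(u)\|_2^2)$. Hence $\mathbf E_tR_t^2\le d_t^2+\gamma$.

Let $K_t$ be the fraction of points with $V_t(x)\ne0$. Then $\mathbf E_tK_t^2\le\mathbf E_tK_t\le\rho\le\gamma M$. Put $Y_t=R_t-K_t/M\in[-2,2]$. We have
$$\mathbf E_tY_t\ge\frac{L_t-\beta}4+\frac{d_t^2}8-\gamma,\qquad \mathbf E_tY_t^2\le2d_t^2+4\gamma .$$
Lemma 3.7, averaged over $x$, gives $\sum_tY_t\le M/2$. Now apply Proposition 2.2(c). The terms $d_t^2$ cancel, and with probability at least $1-\delta/3$,
$$\frac1T\sum_tL_t\le\beta+5\gamma+\frac{2M+64\ln(3/\delta)}T\le\beta+69\gamma .$$

Given all the $Z_t$, the average $\frac1T\sum_t\phi(H_t)$ has mean $\frac1T\sum_t\phi(Z_t)$. It depends on $nT$ independent labels, and each label affects it by at most $2/(nT)$. By Proposition 2.2(b), it falls $2\gamma$ below its mean with probability at most $\exp(-2\gamma^2nT)\le\delta/3$. Selection loses another $2\gamma$, except with probability $\delta/3$. This proves the guarantee.

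For the running time, number the labels in order of appearance; there are at most $T$. Store $c(x)$ as an array of at most $M+1$ labeled tokens. Keep the tokens of each label in a doubly linked list, and keep a list of the labels that have tokens. Insertion and deletion take constant time, with the last token moved into any gap. A draw from $Z_t(x)$ inspects a uniform position among the first $M$. Charging deletions to insertions gives time $O(T)$ per point. Selection evaluates $T$ clusterings on $O(T\log\frac T\delta)$ pairs. □

*Proof of Theorem 3.6.* If $n\le T$, query every point. Otherwise $n\ge1/\gamma$, and Lemma 3.8 applies with $P=Z^*=C^u$ and $A=B=0$. The loss in $\Phi$ is at most $73\gamma n^2/2\le\epsilon n^2$. The queried points do not depend on the answers. □

### 3.4 Noisy Cluster Assignment Oracle

Suppose that the answer for $x$ has a distribution $\bar P(x)$ that gives the correct label probability at least $1-\alpha$. The distribution of wrong labels is arbitrary and may depend on $x$. The noise is *fresh* if each query is answered independently. It is *persistent* if one answer is drawn independently for each point and is then repeated. In the persistent case, asking again does not help.

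**Theorem 3.9.** *Let $n\ge1/\gamma$. Under fresh noise, with probability at least $1-\delta$, Algorithm 2 returns a clustering of value at least*
$$\Phi(C^u)-\epsilon n^2-2\alpha^2n^2 .$$
*Under persistent noise the same holds with probability at least $1-2\delta$ and an additional loss of $\frac32n^{3/2}(1+\sqrt{\ln(1/\delta)})$. The query and time bounds are those of Theorem 3.6, and $\alpha$ need not be known.*

*Proof.* Let $Z^*$ represent $C^u$, and put $A=\bar P-Z^*$. The correct coordinate of $A(x)$ has absolute value at most $\alpha$. The other coordinates are non-negative and sum to at most $\alpha$. Hence $\|A\|^2\le2\alpha^2$. For fresh noise, apply Lemma 3.8 with $P=\bar P$ and $B=0$, and multiply by $n^2/2$.

For persistent noise, let $P(x)$ be the unit vector of the stored answer, and put $B=P-\bar P$. The vectors $B(y)$ are independent, with mean zero and $\mathbf E\|B(y)\|_2^2\le1$. Therefore $\mathbf E\|WB\|^2\le1/n$. Changing one answer changes $\|WB\|$ by at most $\sqrt2/n$. By Proposition 2.2(b), with probability at least $1-\delta$,
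$$\|WB\|\le\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$
Condition on the stored answers and apply Lemma 3.8. □

## 4 DISCUSSION

For constant success probability, $O(\epsilon^{-2})$ one-bit answers suffice to approximate max-sum clustering within $\epsilon n^2$, however many clusters there are. With cluster-assignment queries, the same budget also gives exponentially small failure probability and a quadratic dependence on the noise rate.

We prove no lower bound on oracle queries. Any such bound must be computational, since exhaustive search needs no oracle. By the enumeration in Corollary 3.2, a polynomial-time algorithm with $o(\epsilon^{-2})$ same-cluster queries would give an unsupervised scheme with running time $2^{o(1/\epsilon^2)}\mathrm{poly}(n)$.

Several questions remain. We do not know whether $O(\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta)$ same-cluster queries suffice, or how many are needed under persistent same-cluster noise. Our outputs may contain singletons in addition to the oracle's $k$ labels. The max-sum objective allows this, but the min-sum objective does not, and we have not treated it. We have not optimized constants or evaluated the algorithms experimentally.
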